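# Undecidability of Discrete-time Peak Analysis for Polynomial Maps of the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peak computation problem asks for the supremum of a function over the reachable values of a dynamical system. Adjé showed that useful $\mathcal{KL}_{\rm gen}$ bounds and compatible Opt-Lyapunov functions exist exactly when the peak is transient, and that they reduce the problem to a finite horizon. We determine in which dimensions such a horizon can be computed. We assume polynomial data with rational coefficients, a map that preserves the unit cube, and a rational initial box with nonempty interior.

Our main result is a single polynomial recurrence $x_{k+2}=x_k\,g(x_k,x_{k+1})$ on $[0,1]$ whose large terms can be prescribed by an arbitrary computer program, encoded in the initial box. For this planar system, no algorithm finds a stopping integer or approximates the peak within a certain fixed error, even when the peak is promised to be transient. Transience itself is $\Sigma^0_2$-complete. The peaks of planar systems in our class are exactly the left-computable real numbers. In dimension one, under the same assumptions, the peak is algebraic, transience is decidable, and the peak and least stopping integer can be computed exactly.

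## 1 Introduction

Given a map $T$, a set $X^{\rm in}$ of initial conditions and an objective $\varphi$, the *peak* is the supremum of $\varphi(T^k(x))$ over $x\in X^{\rm in}$ and $k\in\mathbb N$. It may represent the largest size of a population or the worst violation of a safety constraint. For polynomial data, each fixed $k$ gives a problem that can be solved exactly. The difficulty is to know when to stop.

For stable linear and affine systems, quadratic Lyapunov functions give upper bounds [3] and exact methods [2]. Comparing the peak with a threshold is NP-hard when the dimension varies [13]. For polynomial vector fields there are sum-of-squares relaxations [15, 20], and Sehnalová and Korda [20] conjecture that the infinite-horizon value is not upper semicomputable.

Adjé [1] gave a general theory in discrete time. It provides three equivalent kinds of certificates, each of which bounds the time of the peak. They exist whenever the peak exceeds the asymptotic value of the objective. Problem 1 of [1] asks for the construction of such a certificate under this hypothesis. The converse theorems of [1] use the entire future of the system, so they leave open whether an algorithm can do this.

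Undecidability is known for several other classes of dynamics. Turing machines can be simulated by piecewise affine or smooth planar maps [11, 17], by analytic maps involving trigonometric functions on unbounded domains [12], and by polynomial differential equations in many variables [9]. An analytic map can have a noncomputable basin of attraction [10]. Moore [18] conjectured that analytic maps of compact spaces cannot be universal, and Cardona, Miranda and Peralta-Salas [5] gave a counterexample on the sphere of dimension 17.

We know of no earlier polynomial example in the plane. The classical planar constructions require the map to be exactly affine on several pieces, which a nonaffine polynomial cannot be. The analytic constructions use periodic functions or auxiliary variables.

We store an integer $n$ as a distance of about $2^{-n}$ from a line, and we operate on it by passing near a saddle. Only the lines and the multipliers at the saddles must be exact, and a polynomial can meet these constraints. The remaining errors are summable during a passage and are contracted between passages. The role of multipliers along saddle connections goes back to Palis [19]. Computation by multiplying and dividing one integer is due to Minsky [16] and Conway [6]. To produce real outputs of arbitrary precision, we combine these ideas with a density theorem of Furstenberg [8].

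All our results concern rational polynomial data on an invariant unit cube, with rational initial boxes having nonempty interior. There are two main contributions.

- We construct one polynomial map of the square whose peaks can be programmed (Theorem 1). It follows that Problem 1 of [1] has no algorithmic solution in dimension two. We also determine the exact complexity of its hypothesis and the set of possible peaks.
- We solve the problem in dimension one (Theorem 2), using the known absence of wandering intervals [7, 14]. Dimension two is therefore the exact threshold.

Section 2 states the problem, and Section 3 introduces the population model that carries the construction. Sections 4 and 5 treat the plane and the line. Section 6 collects the results. An approximation lemma is proved in the Appendix.

**Notations.** We write $\mathbb N=\{0,1,\dots\}$. A *box* is a product of compact intervals with rational endpoints and nonempty interiors. A real number is *left-computable* if it is the supremum of a computable sequence of rationals. By *Tarski's algorithm* we mean effective quantifier elimination over the reals [4].

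## 2 Problem Statement

### 2.1 Definition of the problem

**Definition 1.** A *bounded polynomial instance* in dimension $d$ consists of a polynomial map $T$ with $T([0,1]^d)\subseteq[0,1]^d$, a box $X^{\rm in}\subseteq[0,1]^d$ and a polynomial $\varphi$. All coefficients are rational.

We set
$$
\nu_k=\max_{x\in X^{\rm in}}\varphi(T^k(x)),\qquad \nu_{\rm opt}=\sup_k\nu_k,\qquad \nu_\infty=\limsup_k\nu_k .
$$
Each $\nu_k$ is algebraic and is computed exactly by Tarski's algorithm. We do not impose the normalization $\varphi(0)=0$ of [1], which only shifts these numbers.

The peak is *transient* if $\nu_{\rm opt}>\nu_\infty$. This is the condition $\mathrm R^s_\nu\neq\emptyset$ of [1]. A *stopping integer* is an integer $K$ such that $\sup_{k>K}\nu_k<\nu_{\rm opt}$. One exists exactly when the peak is transient, and then $\nu_{\rm opt}=\max_{k\le K}\nu_k$. The least stopping integer is the last time at which the peak is attained.

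### 2.2 Certificates and stopping integers

By the summary theorem of [1], transience is equivalent to the existence of each of the following objects. We recall the properties that we need.

1. A *useful pair* $(h,\beta)$ consists of a continuous, strictly increasing function $h$ on $[0,1]$ and a number $\beta\in(0,1)$. It satisfies $\nu_k\le h(\beta^k)$ for all $k$, and $h(0)<\nu_{\rm opt}$.
2. A *useful $\mathcal{KL}_{\rm gen}$ bound* provides a nonincreasing sequence $\gamma_k\ge\nu_k$ with $\inf_k\gamma_k<\nu_{\rm opt}$.
3. A *compatible Opt-Lyapunov function* $V$ satisfies $V\circ T\le\lambda V$ for some $\lambda\in(0,1)$. It comes with a function $\alpha$ that is continuous and strictly increasing on a closed interval containing all the $\nu_k$. One has $\alpha(\nu_k)\le\lambda^k$ for all $k$, and $\alpha(\nu_k)>0$ for some $k$.

We call such a certificate *effective* if it comes with a program that evaluates, to any precision, the numbers $h(\beta^k)$ in the first case, $\gamma_k$ in the second, or $\lambda$ and $\alpha(\nu_k)$ in the third. No evaluation of $V$ is required.

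**Proposition 1.** *A stopping integer can be computed from a bounded polynomial instance and an effective certificate.*

*Proof.* Search for $k\le K$ such that $h(\beta^{K+1})<\nu_k$, or $\gamma_{K+1}<\nu_k$, or $\lambda^{K+1}<\alpha(\nu_k)$, according to the kind of certificate. Such integers exist, and a true strict inequality is detected at finite precision. In each case the inequality gives $\sup_{j>K}\nu_j<\nu_k$. ∎

The algorithmic form of the question in [1] is as follows.

**Problem 1.** Given a bounded polynomial instance whose peak is transient, compute an effective certificate.

## 3 A Running Example From Leslie Models

Consider a population with $x$ adults and $y$ juveniles. After one period, the juveniles have become adults, and each adult has been replaced by $g(x,y)>0$ juveniles. This is a Leslie model with two age classes and density-dependent fertility. Its dynamics is
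$$
T(x,y)=(y,f(x,y)),\qquad f(x,y)=x\,g(x,y).
$$
Equivalently, $T^k(x_0,x_1)=(x_k,x_{k+1})$, where
$$
x_{k+2}=f(x_k,x_{k+1}). \tag{1}
$$
We take $\varphi(x,y)=x$, so that $\nu_k$ is the largest possible value of $x_k$.

The even and odd terms of (1) form two cohorts. In our construction, one cohort moves away from a reference level while the other approaches a second level.

**Example 1.** Suppose that the first cohort starts at distance $2^{-5}$ from its level, and that each generation multiplies this distance by $4$. Suppose that the second starts at distance $2^{-1}$, and that each generation divides its distance by $8$. The successive pairs of distances are
$$
(2^{-5},2^{-1}),\qquad(2^{-3},2^{-4}),\qquad(2^{-1},2^{-7}).
$$
Stop when the first distance reaches $1/2$ or $1$. The value reached reveals the parity of $5$, while the second cohort now stores $7=3\lfloor5/2\rfloor+1$. The first cohort can then jump to a new level chosen according to that parity, and the cohorts exchange roles.

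## 4 A Universal Polynomial Map of the Square

Given rationals $\mu_0<\mu_1$, a *printing program* is a Turing machine without input that prints a finite or infinite list $W_0,W_1,\dots$ of nonempty open subintervals of $(\mu_0,\mu_1)$ with rational endpoints. It may run forever after printing its last interval.

**Theorem 1 (Programmable peaks).** *There exist $g\in\mathbb Q[x,y]$, positive on $[0,1]^2$, and rationals $0<\mu_0<\mu_1<1$ with the following properties. The map $T_*(x,y)=(y,xg(x,y))$ sends $[0,1]^2$ into itself, and the origin is a locally exponentially stable equilibrium.*

*From any printing program $\mathcal P$ one can compute a box $X_{\mathcal P}\subseteq[0,1]^2$. There are times $k_0<k_1<\cdots$, one for each printed interval, such that every orbit starting in $X_{\mathcal P}$ satisfies:*

1. *$x_{k_m}\in W_m$ for each printed interval $W_m$;*
2. *$x_k\le\mu_0$ at all other times;*
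3. *$x_k\to0$ if and only if $\mathcal P$ halts.*

We first realize a class of abstract machines by polynomials. We then choose one machine that can compute and print. Until the final rescaling, we work on a larger square.

### 4.1 Scaling machines and their polynomial realization

**Definition 2.** A *scaling machine* has states $0,1,\dots,M$. Each state $q$ carries rationals $A_q,B_q\ge2$ and $C_q\in(0,1]$. Its set of *exits* is
$$
E_q=\{2^{-r}: r\in\mathbb N,\ 2^{-r}\ge 2/A_q\},
$$
and each exit $w$ has a successor state $\sigma(q,w)$. State $0$ is terminal: $(A_0,B_0,C_0)=(2,2,1)$ and $\sigma(0,1)=0$.

For $p\ge1$, we write $p\to q$ when $q$ is a successor of $p$. We require that $p\to q$ and $q\to p$ never both hold. In particular, $p\to p$ is excluded.

The reference level of state $q$ is $2q$. Put $\Lambda=2M+2$. The three rules below describe expansion, contraction and jumps.

**Lemma 1.** *For every scaling machine and every $\delta>0$, there is $f=xg$, with $g\in\mathbb Q[x,y]$, such that $g>0$ and $f<\Lambda$ on $[0,\Lambda]^2$ and the following holds. For $p\to q$, $w\in E_q$, $q'=\sigma(q,w)$ and $0\le v\le 4/3$,*
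$$
\begin{aligned}
&\text{(E)}& f(2p+u,2q+v)&=2p+A_q\,u\,e^{\varepsilon(u,v)} &&\text{for }0\le u\le 4/(3A_q),\\
&\text{(C)}& f(2q+v,2p+u)&=2q+B_q^{-1}v\,e^{\varepsilon(u,v)} &&\text{for }0\le u\le 4/3,\\
&\text{(J)}& f(2p+u,2q+v)&=2q'+C_{q'}\,e^{\varepsilon(u,v)} &&\text{for }3w/4\le u\le 4w/3 .
\end{aligned}
$$
*Rule (C) also holds for $p=q=0$. Each occurrence of a rule has its own function $\varepsilon$, which satisfies*
$$
|\varepsilon(u,v)-\varepsilon(u',v')|\le\delta\,(|u-u'|+|v-v'|).
$$
*Moreover, $\varepsilon(0,0)=0$ in (E) and (C), and $|\varepsilon|\le\delta$ in (J).*

The proof is in the Appendix. From now on we fix
$$
\kappa=\ln(1.001),\qquad\delta=\kappa/11,\qquad \mathcal B=[-\tfrac18,\tfrac18]^2,
$$
and consider (1) with the polynomial of Lemma 1. For $s>0$ and $z=(\xi,\zeta)$, define
$$
\Pi(p,q,s;z)=\bigl(2p+se^{\xi},\ 2q+C_qe^{\zeta}\bigr).
$$
This point represents the previous state $p$, the current state $q$ and the stored number $s$, with logarithmic errors $z$.

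**Lemma 2 (One passage).** *Let $p\to q$, $w\in E_q$, $q'=\sigma(q,w)$ and $L\in\mathbb N$. There are functions $\rho_0,\rho_1,\rho_2:\mathcal B\to[-\kappa,\kappa]$, each $\kappa$-Lipschitz for the maximum norm, with the following properties.*

1. *If $(x_0,x_1)=\Pi(p,q,wA_q^{-L};z)$ with $z=(\xi,\zeta)\in\mathcal B$, then*
$$
(x_{2L+1},x_{2L+2})=\Pi\bigl(q,q',C_qB_q^{-L};\Psi(z)\bigr),\qquad \Psi(z)=(\zeta+\rho_1(z),\rho_2(z)).
$$
2. *For $0\le j\le L$, this solution has $x_{2j}=2p+u_j$ and $x_{2j+1}=2q+v_j$, where*
$$
0<v_j\le e^{\zeta+\kappa},\qquad 0<u_j\le\tfrac23\ \ (j<L),\qquad u_L=we^{\xi+\rho_0(z)}.
$$
3. *For fixed $p,q,w$, the functions $\rho_0,\rho_1,\rho_2$ converge uniformly as $L\to\infty$.*

*Proof.* Put $s_j=wA_q^{j-L}$ and $t_j=C_qB_q^{-j}$, so that $s_j\le2^{j-L}$ and $t_j\le2^{-j}$. Write $u_j=s_je^{\xi_j}$ and $v_j=t_je^{\zeta_j}$.

As long as the errors stay in $[-\frac14,\frac14]$, their exponentials lie in $[\frac34,\frac43]$. Rules (E) and (C) then apply alternately for $j<L$, and give
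$$
\xi_{j+1}=\xi_j+\varepsilon_E(s_je^{\xi_j},t_je^{\zeta_j}),\qquad
\zeta_{j+1}=\zeta_j+\varepsilon_C(s_{j+1}e^{\xi_{j+1}},t_je^{\zeta_j}).
$$
Thus $(\xi_L,\zeta_L)$ is obtained from $z$ by composing $2L$ maps. Each map adds a term $\varepsilon(se^\xi,te^\zeta)$ to one coordinate, for certain parameters $(s,t)$. On $[-\frac14,\frac14]^2$, both the size and the Lipschitz constant of this term are at most $l=\frac43\delta(s+t)$.

The sum of $s+t$ over the $2L$ maps is at most $7$, so the corresponding numbers $l_i$ satisfy $\sum_i l_i\le10\delta$. By induction, the errors move by at most $10\delta$ in total and stay in $[-\frac14,\frac14]$. The composition minus the identity has Lipschitz constant at most
$$
\prod_i(1+l_i)-1\le e^{10\delta}-1\le\kappa .
$$
We set $\rho_0=\xi_L-\xi$ and $\rho_1=\zeta_L-\zeta$.

Since $u_L\in[3w/4,4w/3]$, rule (J) applies next. We set $\rho_2=\varepsilon_J(we^{\xi_L},t_Le^{\zeta_L})$. It has size at most $\delta$ and Lipschitz constant at most $\frac83\delta(1+\kappa)\le\kappa$. This proves the first two statements.

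For the third, compare two lengths $L,L'\ge2J$. In the two compositions:

- the first $2J$ maps have the same parameters $t$, and their parameters $s$ have sum $O(2^{-J})$;
- the last $2J$ maps have the same parameters $s$, and their parameters $t$ have sum $O(2^{-J})$;
- all parameters of the remaining maps have sum $O(2^{-J})$.

Pad the middle of the shorter composition with identity maps, which have parameters $(0,0)$. Changing $(s,t)$ to $(s',t')$ changes a map by at most $\frac43\delta(|s-s'|+|t-t'|)$. The later maps amplify a difference by at most $e^{10\delta}$. Hence the two compositions differ by $O(2^{-J})$, uniformly on $\mathcal B$. The same holds for $\rho_2$, because $t_L,t_{L'}\le2^{-2J}$. ∎

We call $L$ the *length* of the passage. Define
$$
\mathcal Z=[-2\kappa,2\kappa]\times[-\kappa,\kappa],\qquad \|z\|=\max\{|\xi|,4|\zeta|\}.
$$
The formula for $\Psi$ gives, for $z,z'\in\mathcal B$,
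$$
|\zeta|\le\kappa\ \Longrightarrow\ \Psi(z)\in\mathcal Z,\qquad\qquad
\|\Psi(z)-\Psi(z')\|\le\tfrac12\|z-z'\|. \tag{2}
$$
We write $\langle p,q,s\rangle=\Pi(p,q,s;\mathcal Z)$. This is a box when $s$ is rational, because $e^\kappa$ is rational.

### 4.2 Computing and printing

For integers $a,b\ge1$ and $c\ge0$, a state *of type* $[a,b,c]$ has $(A_q,B_q,C_q)=(2^a,2^b,2^{-c})$. Write a counter value as $n=aL+r$ with $0\le r<a$. Then $2^{-n}=2^{-r}A_q^{-L}$. By Lemma 2 and (2), one passage sends
$$
\langle p,q,2^{-n}\rangle\quad\text{into}\quad\langle q,\sigma(q,2^{-r}),2^{-n'}\rangle,\qquad n'=b\lfloor n/a\rfloor+c. \tag{3}
$$
Such a state therefore updates the counter and branches on $n \bmod a$. A state of type $[1,1,0]$ leaves the counter unchanged, and we call it *idle*.

Following Minsky [16], we store registers as exponents of primes in $n$. For a prime $\pi$, the type $[1,\pi,0]$ increments its exponent. The type $[\pi,1,0]$ decrements the exponent when the remainder is zero. A remainder $r\ne0$ shows that the exponent was already zero, and a state of type $[1,\pi,r]$ then restores $n$. These instructions implement every register machine, and hence every partial computable function.

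We fix a scaling machine that repeats four steps.

1. **Compute.** The counter is $3^\tau5^m$. Run the program with code $\tau$ on the input $(\tau,m)$, using primes larger than $11$ for the work registers. If it returns *stop*, go to state $0$. If it returns $(\ell,i,j)\in\mathbb N^3$, clear the work registers and enter an idle state $\mathsf a_0$ with counter $2^\ell N$, where $N=3^\tau5^m7^i11^j$.
2. **Wait.** Go to a state $\mathsf a_1$ of type $[2,1,0]$. On remainder $0$, return to $\mathsf a_1$ through two idle states $\mathsf a_2,\mathsf a_3$. On remainder $1$, go to a state $\mathsf a_4$ of type $[1,2,1]$. This leaves the counter equal to $N$.
3. **Print.** Pass through states $\mathsf o_1,\mathsf o_2,\mathsf o_3$ whose triples $(A,B,C)$ are $(2,3,1)$, $(2,2,1)$ and $(3,2,1)$. Each has the single exit $1$.
4. **Advance.** Clear the exponents of $7$ and $11$, multiply the counter by $5$, and return to Step 1.

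We insert two idle states on each transition within Steps 1 and 4, so that Definition 2 is satisfied. We number the states so that $\mathsf o_1=M$. The machine, and with it the polynomial $f$, are now fixed.

Step 2 contracts the errors left by the computation. Step 3 writes $N$ in base $3$ and reads it in base $2$, and the mismatch produces the output. For odd $N$, put
$$
N^*=\lceil N\log_23\rceil,\qquad \theta(N)=\ln\bigl(2^{N^*}/3^N\bigr).
$$
We call $N$ *admissible* if $2^{N^*}/3^N\le1.1$.

We use Furstenberg's theorem [8, Theorem IV.1] in the following form: *for every irrational $\omega$, the set $\{7^i11^j\omega:i,j\in\mathbb N\}$ is dense modulo $1$.*

**Lemma 3 (Printing).** *For $\ell\in\mathbb N$ and odd $N\ge 1$, let $Y_{\ell,N}=\langle\mathsf a_0,\mathsf a_1,2^{-2^\ell N}\rangle$.*

1. *If $N$ is admissible, Steps 2 and 3 send $Y_{\ell,N}$ into $\langle\mathsf o_3,q,2^{-N}\rangle$, where $q$ is the first state of Step 4. During these steps, all terms are below $2M+1.01$ except possibly one, the printed term. Its index is a computable function of $\ell$ and $N$.*
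2. *Let $N_0\ge1$ be odd, and let $W\subseteq(2M+1.01,\,2M+1.09)$ be a nonempty open interval with rational endpoints. One can compute $(\ell,i,j)$ such that $N=N_07^i11^j$ is admissible and the printed term lies in $W$ for every starting point in $Y_{\ell,N}$.*

*Proof.* *1.* Start with error $z\in\mathcal Z$. Step 2 and the state $\mathsf o_1$ take $3\ell+3$ passages. They end with an error $G_N(z)\in\mathcal Z$, at the point
$$
\Pi\bigl(\mathsf o_1,\mathsf o_2,3^{-N};G_N(z)\bigr)=\Pi\bigl(\mathsf o_1,\mathsf o_2,2^{-N^*};G_N(z)+(\theta(N),0)\bigr).
$$
Since $2\kappa+\ln1.1<1/8$, Lemma 2 applies to $\mathsf o_2$ with length $N^*$. By (2), this passage ends with an error $z'\in\mathcal Z$, at
$$
\Pi(\mathsf o_2,\mathsf o_3,2^{-N^*};z')=\Pi\bigl(\mathsf o_2,\mathsf o_3,3^{-N};z'-(\theta(N),0)\bigr).
$$
Lemma 2 now applies to $\mathsf o_3$ with length $N$, and that passage ends in $\langle\mathsf o_3,q,2^{-N}\rangle$.

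Terms attached to a state other than $\mathsf o_1=M$ are at most $2(M-1)+4/3<2M$. The terms attached to $\mathsf o_1$ have the form $2M+v_j$ during the passage of $\mathsf o_1$, and $2M+u_j$ during that of $\mathsf o_2$. In the first case, $v_j\le e^{2\kappa}<1.01$. In the second, $u_j\le2/3$ for $j<N^*$. The remaining term is the printed term,
$$
2M+\exp H_N\bigl(G_N(z)+(\theta(N),0)\bigr). \tag{4}
$$
Here $H_N(\xi,\zeta)=\xi+\rho_0(\xi,\zeta)$, with $\rho_0$ taken from the passage of $\mathsf o_2$. All passage lengths are computable from $\ell$ and $N$, so the index of this term is too.

*2.* Choose $\eta\in(\ln1.01,\ln1.09)$ and $\ell$ such that $2M+e^t\in W$ whenever $|t-\eta|\le2^{1-\ell}$. Keep this $\ell$ fixed.

The states and exits in the $3\ell+3$ passages defining $G_N$ do not depend on the odd integer $N$. All their lengths are at least $(N-1)/2$. By the third statement of Lemma 2 and by (2), $G_N(0)$ converges to some $z_\infty\in\mathcal Z$ as $N\to\infty$. Also, $H_N$ converges uniformly to a continuous function $H_\infty$.

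On $[0,\ln1.1]$, the continuous function $\theta\mapsto H_\infty(z_\infty+(\theta,0))$ differs from $\theta$ by at most $3\kappa$. Since $3\kappa<\eta<\ln1.1-3\kappa$, it equals $\eta$ at some $\theta_0\in(0,\ln1.1)$.

The number $\theta(N)/\ln2$ is the fractional part of $-N\log_23$. Furstenberg's theorem, with $\omega=-N_0\log_23$, gives a sequence of integers $N=N_07^i11^j\to\infty$ along which $\theta(N)\to\theta_0$. Far enough along this sequence, $N$ is admissible and the exponent in (4), evaluated at $z=0$, is within $2^{-\ell}$ of $\eta$.

By (2), replacing $0$ by any $z\in\mathcal Z$ changes that exponent by at most $(1+\kappa)4\kappa\,2^{-\ell}\le2^{-\ell}$. A suitable triple therefore exists.

For a given triple, admissibility is an inequality between integers. The condition on the printed term says that a known rational polynomial maps a box into $W$, and Tarski's algorithm decides it. Exhaustive search finds a suitable triple. ∎

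*Proof of Theorem 1.* Set
$$
T_*(x,y)=\bigl(y,\ f(\Lambda x,\Lambda y)/\Lambda\bigr),\qquad \mu_0=\frac{2M+1.01}{\Lambda},\qquad\mu_1=\frac{2M+1.09}{\Lambda}.
$$
By Lemma 1, this map has the required form and preserves $[0,1]^2$. Rule (C) with $p=q=0$ shows that its Jacobian at the origin has eigenvalues $\pm2^{-1/2}$. We continue in the unscaled coordinates.

Given $\mathcal P$, form the following program with input $(\tau,m)$. It simulates $\mathcal P$ until $W_m$ is printed, and then returns the triple given by Lemma 3 for $N_0=3^\tau5^m$ and $W=\Lambda W_m$. If $\mathcal P$ halts before printing $W_m$, it returns *stop*.

The code $\tau$ of this program is computable from $\mathcal P$. The program contains the coefficients of $f$. This is not circular, because $f$ was fixed beforehand and $\tau$ enters only through the initial condition.

Let $q_0$ be the first state of Step 1 and $p_0$ the last state of Step 4. Define
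$$
X_{\mathcal P}=\Lambda^{-1}\langle p_0,q_0,2^{-3^\tau}\rangle .
$$
By (3) and Lemma 3, all orbits from this box follow the machine with the same passage lengths. If $W_m$ is printed, round $m$ produces exactly one term above $2M+1.01$, and that term lies in $\Lambda W_m$. The round ends with counter $3^\tau5^{m+1}$. If $\mathcal P$ runs forever without printing $W_m$, the machine stays in Step 1, where all terms are below $2M$.

If $\mathcal P$ halts, the machine reaches state $0$, and one more passage brings the orbit into $[0,4/3]^2$. There, rule (C) gives $0\le f(x,y)\le 2x/3$, so the orbit stays in this square and tends to the origin. If $\mathcal P$ does not halt, state $0$ is never reached and all terms are at least $2$. This proves the three statements. ∎

### 4.3 Consequences for peak computation

In Corollaries 1 and 2, the map $T_*$ and the objective $\varphi(x,y)=x$ are fixed. Only the initial condition varies. For the box $X_{\mathcal P}$, compactness gives $\nu_{k_m}\in W_m$, and $\nu_k\le\mu_0$ at all other times. We write $\mu_t=\mu_0+t(\mu_1-\mu_0)$.

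**Corollary 1 (Problem 1 is unsolvable in the plane).**

1. *No algorithm computes a stopping integer, or an effective certificate, for every box whose peak is transient. No algorithm approximates $\nu_{\rm opt}$ within $(\mu_1-\mu_0)/6$ on all these boxes.*
2. *Given a rational point $(x_0,x_1)\in[0,1]^2$, it is undecidable whether some $x_k$ exceeds $\mu_{1/2}$. It is also undecidable whether $x_k\to0$.*
3. *Among boxes that have a transient peak and lie in the basin of the origin, no computable function of the bit length bounds the least stopping integer.*

*Proof.* Given a Turing machine $\mathcal M$, let $\mathcal P$ print $(\mu_0,\mu_{1/3})$ and then simulate $\mathcal M$. If $\mathcal M$ halts, $\mathcal P$ prints $(\mu_{2/3},\mu_1)$ and halts.

In both cases $\nu_\infty\le\mu_0<\nu_{\rm opt}$, so the peak is transient. We have $\nu_{\rm opt}>\mu_{2/3}$ if $\mathcal M$ halts, and $\nu_{\rm opt}<\mu_{1/3}$ otherwise. The first statement follows from Proposition 1 and the undecidability of the halting problem. For the second, start at a vertex of $X_{\mathcal P}$.

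For the third, note that $X_{\mathcal P}$ lies in the basin whenever $\mathcal M$ halts. Given a computable bound $K$, we could decide halting by testing whether $\max_{k\le K}\nu_k>\mu_{1/2}$. ∎

In particular, any sound and mechanically checkable family of finite certificates for stopping integers fails on some box with a transient peak. Otherwise, enumerating the family would compute a stopping integer.

**Corollary 2 (Existence of certificates).** *The set of boxes with a transient peak is $\Sigma^0_2$-complete. By [1], this is also the set of boxes that admit a compatible Opt-Lyapunov function.*

*Proof.* The peak is transient exactly when there are $K\in\mathbb N$ and $r\in\mathbb Q$ such that $\max_{k\le K}\nu_k>r$ and $\nu_j\le r$ for all $j>K$. Each comparison is decidable, so the set is in $\Sigma^0_2$.

Deciding whether a recursively enumerable set is finite is $\Sigma^0_2$-complete [21]. Given such a set, let $\mathcal P$ print one interval at the start and one more for each new element enumerated, with $W_m=(\mu_{1-2^{-m}},\mu_1)$. If the set is finite, the peak is transient. Otherwise $\nu_{\rm opt}=\nu_\infty=\mu_1$. ∎

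**Corollary 3 (Possible peaks).** *For every $d\ge2$, the peaks of bounded polynomial instances in dimension $d$ are exactly the left-computable real numbers.*

*Proof.* Every peak is left-computable, since the $\nu_k$ are uniformly computable.

Conversely, let $r\in(\mu_0,\mu_1)$ be left-computable. It is the limit of a computable, strictly increasing sequence of rationals $r_m>\mu_0$. The program that prints $W_m=(r_m,r_{m+1})$ gives $\nu_{\rm opt}=r$ for $T_*$ and $\varphi(x,y)=x$. Adding a rational constant to $\varphi$ gives every left-computable number. For $d>2$, append coordinates that the map sends to zero. ∎

For example, the number $\sum 2^{-n}$, summed over the codes $n$ of halting Turing machines, is the peak of a single planar instance with rational data. No computable sequence of upper bounds converges to it. This proves the discrete-time analogue of the conjecture in [20].

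## 5 Exact Peak Computation on the Line

**Theorem 2.** *For every bounded polynomial instance in dimension one, $\nu_{\rm opt}$ and $\nu_\infty$ are algebraic, and an algorithm computes them exactly. When the peak is transient, it also computes the least stopping integer and an effective useful pair.*

We use a special case of the absence of wandering intervals ([14]; [7, Chapter IV, Theorem A]): *if a nonconstant polynomial maps $[0,1]$ into itself, and the iterates of a subinterval with nonempty interior are pairwise disjoint, then these iterates tend to a periodic orbit.* The convergence is uniform on the subinterval, because the lengths of its iterates tend to zero.

Let $I_k=T^k(X^{\rm in})$. For integers $a\ge0$ and $p\ge1$, write $S=T^p$ and $\psi_r=\varphi\circ T^r$ for $0\le r<p$.

**Definition 3.** The pair $(a,p)$ is *overlapping* if $I_a\cap I_{a+p}\ne\emptyset$. It is *trapping* if there is a compact interval $U\supseteq I_a$, with an endpoint $c$, such that:

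- $S(c)=c$, and $S(x)$ lies strictly between $c$ and $x$ for all $x\in U\setminus\{c\}$;
- every $\psi_r$ is monotone on $U$.

For a given pair, Tarski's algorithm decides both properties.

**Lemma 4.** *Every bounded polynomial instance in dimension one has an overlapping pair or a trapping pair.*

*Proof.* Suppose that no pair is overlapping. Then $T$ is nonconstant and the $I_k$ are pairwise disjoint. Hence there is a periodic point $c$, of some period $p_0$, such that $I_{np_0}$ tends to $\{c\}$. No $I_k$ contains $c$, since $I_{k+p_0}$ would then contain it too.

Near $c$, the nonzero polynomial $T^{p_0}(x)-c$ has a constant sign on each side of $c$. So, for large $n$, the side containing $I_{np_0}$ determines the side containing $I_{(n+1)p_0}$. With $p=2p_0$, the intervals $I_{np}$ eventually stay on one side, say the right.

The polynomial $S(x)-x$ is nonzero, because $I_p\neq I_0$. For small $\epsilon>0$, both $S(x)-c$ and $S(x)-x$ have constant nonzero signs on $(c,c+\epsilon]$. Since $I_{np}$ tends to $c$ from the right, these signs give $c<S(x)<x$.

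Decrease $\epsilon$ so that all the polynomials $\psi_r$ are monotone on $U=[c,c+\epsilon]$. Then $(np,p)$ is trapping for large $n$. ∎

*Proof of Theorem 2.* Enumerate pairs $(a,p)$ until an overlapping or trapping pair is found. For each $r<p$, we compute the supremum and the limit superior of
$$
n\longmapsto\nu_{a+np+r}=\max_{S^n(I_a)}\psi_r. \tag{5}
$$

Suppose that the pair is trapping. The orbits of $S$ in $U$ converge monotonically to $c$, and uniformly by Dini's theorem. Hence (5) is monotone with limit $\psi_r(c)$, and its supremum is $\max\{\nu_{a+r},\psi_r(c)\}$. The point $c$ is uniquely determined by the first-order condition of Definition 3. It is therefore algebraic and can be computed.

Suppose that the pair is overlapping. Consecutive intervals $S^n(I_a)$ meet, so the closure $D$ of their union is an interval. It is the smallest closed interval that contains $I_a$ and satisfies $S(D)\subseteq D$. By compactness, $D_\infty=\bigcap_nS^n(D)$ is the largest closed subinterval of $D$, possibly a point, that $S$ maps onto itself.

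Both descriptions are first-order conditions on the endpoints. Thus $D$ and $D_\infty$ have algebraic endpoints that can be computed. Since $S^n(D)$ is the closure of $\bigcup_{j\ge n}S^j(I_a)$, the supremum of (5) is $\max_D\psi_r$ and its limit superior is $\max_{D_\infty}\psi_r$.

Taking the maximum over $r$, and including the terms $\nu_k$ with $k<a$ in the supremum, gives $\nu_{\rm opt}$ and $\nu_\infty$.

Every pair $(a+np,p)$ is of the same kind as $(a,p)$, so every tail supremum $\sup_{k>K}\nu_k$ can also be computed. If the peak is transient, find the least $K$ for which $\nu'=\sup_{k>K}\nu_k$ is smaller than $\nu_{\rm opt}$. Then
$$
h(s)=\nu'+2^K(\nu_{\rm opt}-\nu')\,s,\qquad\beta=\tfrac12
$$
is an effective useful pair. Indeed, $h(\beta^k)\ge\nu_{\rm opt}$ for $k\le K$, and $h(\beta^k)>\nu'=h(0)$ for all $k$. ∎

## 6 A Technical Summary

The certificates of [1] exist for every transient peak. For bounded polynomial instances, the dimension decides whether they can always be found.

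**Theorem 3 (Summary).** *Fix $d\ge1$ and consider all bounded polynomial instances in dimension $d$. The following statements are equivalent.*

1. *$d=1$.*
2. *Transience of the peak is decidable.*
3. *An algorithm computes a stopping integer whenever the peak is transient.*
4. *An algorithm solves Problem 1.*
5. *Every peak is algebraic.*
6. *Every peak is a computable real number.*

*Proof.* For $d=1$, statements 2–6 follow from Theorem 2. For $d=2$, they all fail by Corollaries 1–3. Appending coordinates that the map sends to zero gives the same conclusion for $d>2$. ∎

Three questions are not settled here. Theorem 2 needs an initial interval with nonempty interior, and it does not cover the orbit of a single point on the line. Theorem 1 gives no useful bound on the degree of $T_*$, so planar maps of small degree remain open. Finally, the construction does not provide an invertible map.

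## Appendix: Proof of Lemma 1

**The domains are disjoint.** Put $Z_q=[2q,2q+4/3]$. For $p\to q$, the domains of (E) and (J) are rectangles in $Z_p\times Z_q$. They are pairwise disjoint, because distinct exits differ by a factor of at least $2$, and because
$$
\frac{3w}{4}\ge\frac{3}{2A_q}>\frac{4}{3A_q}.
$$
The domain of (C) is $Z_q\times Z_p$. By Definition 2, this square is not used by any other rule. The square $Z_0\times Z_0$ is used only by (C). We thus have finitely many disjoint compact rectangles $R\subseteq[0,\Lambda]^2$.

**A smooth model.** Let $f_R$ be the affine function given by the rule on $R$ with $\varepsilon=0$. A rectangle of type (J) meets none of the lines $x=2i$, $0\le i\le M$. A rectangle of type (E) or (C) meets exactly one of them, and $f_R=x$ on that line.

Choose disjoint neighborhoods $U_R$ of the rectangles, relative to $[0,\Lambda]^2$, that meet no further line $x=2i$. Take them small enough that $f_R<\Lambda$ and that $f_R/x$ is smooth and positive on $U_R$. For the rectangles that touch $x=0$, this quotient is $1/2$.

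Choose smooth functions $0\le\chi_R\le1$, supported in $U_R$ and equal to $1$ near $R$. Choose also a smooth function $f_0(x)$ that equals $x$ on $[0,\Lambda-1]$ and satisfies $0<f_0<\Lambda$ on $(0,\Lambda]$. Define
$$
f^*=\sum_R\chi_Rf_R+\Bigl(1-\sum_R\chi_R\Bigr)f_0 .
$$
On $[0,\Lambda]^2$, we have $f^*<\Lambda$, the quotient $f^*/x$ is smooth and positive, and $f^*(2i,y)=2i$ for $0\le i\le M$.

**Polynomial approximation.** Let $P(x)=\prod_{i=0}^M(x-2i)$. Its zeros are simple, so
$$
F^*(x,y)=\frac{f^*(x,y)-x}{P(x)}
$$
extends smoothly to the square. At the lower left corners of the rectangles (E) and (C), its values are respectively
$$
\frac{A_q-1}{P'(2p)}\qquad\text{and}\qquad\frac{B_q^{-1}-1}{P'(2q)} .
$$
These numbers are rational.

By the Weierstrass theorem in the $C^1$ norm, $F^*$ is a limit of polynomials with rational coefficients. The errors of such a polynomial at the finitely many corners are small rational numbers. We remove them with fixed rational Lagrange interpolation polynomials. This gives $F\in\mathbb Q[x,y]$, as close to $F^*$ in $C^1$ as we wish, with $F=F^*$ at these corners.

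Set $f=x+PF$. Since $x$ divides $P$, the quotient $g=f/x$ is a polynomial, and
$$
f-f^*=P\,(F-F^*),\qquad g-\frac{f^*}{x}=\frac{P}{x}\,(F-F^*).
$$
Hence $f<\Lambda$ and $g>0$ on the square when $F$ is close enough to $F^*$.

On a rectangle of type (E), where $x=2p+u$, we have
$$
\frac{f-2p}{A_qu}=1+\frac{P(x)}{A_q(x-2p)}\,(F-F^*).
$$
The factor multiplying $F-F^*$ is a fixed polynomial. The right-hand side is therefore close to $1$ in $C^1$, and it equals $1$ at $u=v=0$. Its logarithm is the required function $\varepsilon$.

On rectangles of type (C), where $x=2q+v$, and of type (J), we likewise take the logarithms of
$$
\frac{B_q(f-2q)}{v}=1+\frac{B_qP(x)}{x-2q}\,(F-F^*)
\qquad\text{and}\qquad
\frac{f-2q'}{C_{q'}}=1+\frac{P(x)}{C_{q'}}\,(F-F^*).
$$
The first expression equals $1$ at $u=v=0$. For $F$ close enough to $F^*$, all these logarithms and their first partial derivatives are bounded by $\delta$ in absolute value. Since the rectangles are convex, the Lipschitz bounds follow. ∎
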